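# Conservation Laws for Waiting-Time Distributions in Multi-Class Queues with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinrock's conservation law constrains the mean waiting times in a multi-class queue. We prove exact laws of the same kind for waiting-time distributions, under non-idling, non-preemptive and non-anticipative policies.

Suppose that the classes of an $M/GI/c$ queue share one service distribution with finite variance. Then the rate-weighted average of their limiting quantile functions dominates the first-come-first-served waiting time in convex order. Hence standard deviations, $L^p$ norms and conditional values at risk obey conservation inequalities. Likewise, the fraction of missed deadlines is at least that of an optimally scheduled one-class queue with the average deadline. Both laws are sufficient up to an excess delay whose mean stays bounded in heavy traffic when the class proportions are fixed. For percentile objectives, the policy that achieves this is adaptive and uses no statistical parameters.

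For the $M/GI/1$ queue with class-dependent, light-tailed service times, we show that a weighted geometric mean of the class moment generating functions is at least the Pollaczek–Khinchine transform.

**Keywords:** Stochastic Scheduling, Conservation Laws, Achievable Region, Percentile Objectives, Adaptive Control.

## 1 Introduction

We study a queue shared by $N$ classes of customers. Class $i$ arrives in a Poisson stream of rate $\lambda_i$ and makes up a fraction $p_i$ of the traffic. Each class has an objective for its delay. We ask which sets of objectives can be met, and by what policy.

For objectives on mean delay the answer is known. Kleinrock's conservation law [16] and its versions for subsets of classes describe the achievable means [5], [7], [26]. Bhattacharya, Georgiadis, Tsoucas and Viniotis [4] used this description to lexicographically minimize the ratios of performance to objective, without knowledge of the model parameters. They also pointed out that their policies may produce delays of high variance, and suggested time-dependent priorities as a remedy. Laws for means cannot say how much variability is avoidable. Nor can they handle objectives stated as percentiles.

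The main contribution of this paper is a set of exact conservation laws for distributions. Consider first $c$ servers and a service distribution of finite variance common to all classes, a case singled out in [4]. Policies are non-idling, non-preemptive and non-anticipative. Let $W_i$ have the limiting waiting-time distribution of class $i$, assuming it exists, and let $Z$ be the waiting time under first-come-first-served (FCFS). Write $q_X$ for the quantile function of $X$. The *quantile law* (Theorem 4.1) states that at every stable load

$$\sum_i p_i\int_u^1 q_{W_i}(v)\,dv\ \ge\ \int_u^1 q_Z(v)\,dv,\qquad 0\le u<1. \tag{1}$$

At $u=0$ equality holds, and this is Kleinrock's law. One consequence of (1) is

$$\sum_i p_i\,\mathrm{sd}(W_i)\ \ge\ \mathrm{sd}(Z). \tag{2}$$

Thus no policy makes the delay of every class less variable than it is under FCFS. The *percentile law* (Theorem 4.2) states that for any deadlines $d_i\ge0$,

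$$\sum_i p_i\,P(W_i>d_i)\ \ge\ \beta\Big(\sum_i p_id_i\Big), \tag{3}$$

where $\beta(d)$ is the least possible fraction of late customers when all have deadline $d$. Both laws have versions for every subset of classes.

Next we show that there is almost no other constraint. Any target distributions that satisfy (1) can be met in increasing convex order, up to an excess delay (Theorem 5.1). For fixed class proportions the mean excess stays bounded as the load tends to one, and our bound on it is best possible.

For percentile objectives we give a counterpart of the adaptive policy of [4] (Theorem 6.1). It serves by time-dependent priorities. When the backlog exceeds what all the deadlines together can absorb, it defers customers of the class that has so far fared best. It knows only the objectives, and it attains the lexicographic lower bound implied by (3), up to an excess delay of the same size.

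Finally we turn to the model of [4], with one server and class-dependent service times $\sigma_i$. Let $\rho$ be the load, and set $\Lambda_i=\lambda_i(Ee^{\gamma\sigma_i}-1)$ and $\Lambda=\sum_i\Lambda_i$. For every $\gamma>0$ with $\Lambda<\gamma$, the *transform law* (Theorem 7.1) states that

$$\prod_i\big(Ee^{\gamma W_i}\big)^{\Lambda_i/\Lambda}\ \ge\ \frac{(1-\rho)\gamma}{\gamma-\Lambda}. \tag{4}$$

The right side is the Pollaczek–Khinchine transform, so FCFS gives equality.

These results have limits. The laws are exact, but their converses carry an excess delay, and the bound on it is large if some class is very rare. For class-dependent service times we prove no converse.

We close with earlier work. Kingman [14] and Vasicek [31] showed that FCFS minimizes the variability of the wait of a randomly chosen customer. For Poisson arrivals (1) is stronger. Their results allow a policy to move variability from within the classes to between them, as can happen with other arrivals (Remark 4.1). Scheduling with second-moment criteria is studied in [1] and [22]. Nonlinear delay costs at fixed load are treated by a heuristic index in [21], and for a special case within the family of index policies in [10].

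In heavy traffic it is well known that a multi-class problem collapses to a one-class problem. See [30] for convex costs, [25] and [17] for deadlines, and [11] and [27] for service levels with many servers. The form of our policies comes from that literature, especially [30] and [25]. What is new is that the one-class problem gives an exact bound at every load, with a non-asymptotic converse. Loss ratios under random and constant deadlines are compared in [6], where some comparisons are left as conjectures. The limit of (4) at the pole of its right side is a bound on tail constants of the kind proved in [32] and [12].

Our main tool is an exact fluid representation. It develops the observation, used in [28] for accumulating priorities and in [21] for index policies, that customers the scheduler has not yet looked at remain Poisson.

As for notation, $\le_{st}$, $\le_{cx}$ and $\le_{icx}$ are the usual stochastic, convex and increasing convex orders, and $\overset{d}{=}$ is equality in law.

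## 2 Problem formulation

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. The classes arrive in independent Poisson streams of rates $\lambda_i>0$. For $S\subset\mathcal N$ set $\lambda_S=\sum_{i\in S}\lambda_i$, and put $\lambda=\lambda_{\mathcal N}$ and $p_i=\lambda_i/\lambda$. There are $c$ identical servers, and the system starts empty. Except in Section 7 we assume:

**(A.1)** Service times are i.i.d. copies of a variable $\sigma>0$, independent of the arrivals, with $E\sigma^2<\infty$ and $\lambda E\sigma<c$.

Let $\Pi$ be the set of non-idling, non-preemptive policies that use neither future arrivals nor the service times of waiting customers. We may attach the $k$th service time to the $k$th service that starts. The instants at which services start and end are then the same for all policies. A policy only decides which customer receives each start.

Let $T_0=0$ and let $T_n$ be the $n$th time the system becomes empty. The *cycles* $[T_{n-1},T_n)$ are i.i.d., with $\tau:=ET_1<\infty$. The total waiting time in a cycle does not depend on the policy and has finite mean; see [13] and [2, Chapter XII].

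Let $W_i(k)$ be the waiting time of the $k$th arrival of class $i$, and set

$$\bar P_i(d)=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n1\{W_i(k)>d\}.$$

Let $\bar\Pi$ consist of the policies for which these averages converge a.s., for all $i$ and $d$, to $P(W_i>d)$ for some random variables $W_i$. It contains every *cyclic* policy, meaning one that restarts with the same rule at each $T_n$.

The waits exceeding $K$ in a cycle add up to at most its total waiting time, and there are none unless the cycle is longer than $K$. The empirical distributions are therefore a.s. uniformly integrable. So, for policies in $\bar\Pi$, sample means of $(W_i(k)-d)^+$ converge to $E(W_i-d)^+<\infty$.

For integrable $X\ge0$ and $0\le u<1$, recall that

$$Q_u(X):=\int_u^1q_X(v)\,dv=\min_{d\ge0}\big\{(1-u)d+E(X-d)^+\big\}. \tag{5}$$

Thus $Q_u(X)/(1-u)$ is the conditional value at risk. Also, $X\le_{icx}X'$ if and only if $Q_u(X)\le Q_u(X')$ for all $u$.

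We consider two problems.

**Problem (P1):** Given targets $X_1,\dots,X_N$, decide whether some policy in $\bar\Pi$ has $W_i\le_{icx}X_i$ for all $i$.

**Problem (P2):** Given deadlines $d_i>0$ and tolerances $\epsilon_i>0$, lexicographically minimize the ratios $\bar P_i(d_i)/\epsilon_i$, sorted from largest to smallest.

Our answers involve two benchmarks for each nonempty $S\subset\mathcal N$. Both treat $S$ as a single class.

- $Z_S$ is the waiting time of a customer of $S$ when $S$ has priority and is served FCFS.
- $\beta_S(d)$ is the long-run fraction of customers of $S$ who wait more than $d$ under the following rule. Serve the oldest customer of $S$ whose age is at most $d$. If there is none, serve the oldest customer.

Write $Z=Z_{\mathcal N}$ and $\beta=\beta_{\mathcal N}$.

Let $\delta=\min_i\lambda_i$, and obtain $S^*$ from $\mathcal N$ by removing one class of rate $\delta$. Excess delays will be measured by $Y^*:=\lambda_{S^*}Z_{S^*}$. The Appendix shows that

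$$\frac{EY^*}{\lambda}\ \le\ \frac{\lambda-\delta}{\delta}\,\frac{E\sigma^2}{2E\sigma}. \tag{6}$$

For fixed class proportions, the right side depends on neither the load nor $c$.

For exponential service times of rate $\mu$ the benchmarks are explicit. If $C$ is the Erlang probability of delay, then

$$P(Z_S>s)=Ce^{-(c\mu-\lambda_S)s},\qquad \beta_S(d)=\frac{C}{1+c\mu\int_0^de^{(c\mu-\lambda_S)s}\,ds}. \tag{7}$$

The first formula is classical, and the one-class rule behind the second is studied in [20]. Both are derived in the Appendix.

## 3 A fluid representation

Call a pair $(i,a)\in\mathcal N\times(0,\infty)$ a *site*. Its age at time $t$ is $t-a$. The customers form a Poisson process on the sites, with intensity $\nu$ equal to $\lambda_i\,da$ on class $i$. We call the $\nu$-measure of a set its *mass*.

A *search policy* keeps a set $\mathcal U(t)$ of unexamined sites with $a\le t$, as follows.

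- While some server is idle, $\mathcal U$ is empty and each site is examined as it appears.
- While all servers are busy, new sites join $\mathcal U$.
- At a service completion the policy orders $\mathcal U$. Formally, it chooses a measurable map $\phi:\mathcal U\to[0,\nu(\mathcal U)]$ that carries $\nu$ to Lebesgue measure. It examines and removes sites in this order, instantaneously, until it finds a customer or exhausts $\mathcal U$. The customer found, if any, enters service.

The order may depend only on past completion times and on the outcomes of past examinations. Search policies belong to $\Pi$.

**Lemma 3.1.** *Under any search policy there are unit exponential variables $\xi_k$ such that the search at the $k$th completion examines mass $\min\{\xi_k,\nu(\mathcal U)\}$. The joint law of $(\xi_k)$ and of the instants at which services start and end is the same for all search policies.*

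*Proof.* Condition on the service times. Given all outcomes so far, the customers on sites not yet examined, future sites included, form a Poisson process of intensity $\nu$. We verify this by induction over successive events.

While a server is idle, sites are examined in time order, so the time needed to find a customer is exponential of rate $\lambda$. At a completion, the $\phi$-values of the customers in $\mathcal U$ form a unit-rate Poisson process on $[0,\nu(\mathcal U)]$. Extend it to the half-line by independent points and let $\xi_k$ be its first point. In both cases the strong Markov property of a marked Poisson process preserves the hypothesis. At other times nothing is examined.

Consider now the $\xi_k$, the service times, and the arrivals that find an idle server, timed by a clock that runs only while a server is idle. These three sequences are independent, with laws that do not involve the policy. They determine all starts and completions. Indeed, $\nu(\mathcal U)$ grows at rate $\lambda$ while all servers are busy. At the $k$th completion a service starts if and only if $\xi_k\le\nu(\mathcal U)$, and $\nu(\mathcal U)$ becomes $(\nu(\mathcal U)-\xi_k)^+$. □

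For $0<x\le\lambda$ and $0\le b\le\infty$ define a *reservoir* $Y^{x,b}(t)$, initially empty. It fills at rate $x$ while all servers are busy and spills whatever would raise it above $b$. At the $k$th completion it becomes $(Y^{x,b}-\xi_k)^+$. Write $Y^x=Y^{x,\infty}$, and let $\tau\ell(x,b)$ be the expected spill in a cycle. By Lemma 3.1, the laws of the reservoirs do not depend on the search policy.

These update rules are monotone in the content. So inequalities between a reservoir and another process can be checked separately at completions and between them. In particular $Y^{x,b}\le Y^\lambda=\nu(\mathcal U)$, and all reservoirs are empty at the end of a cycle.

For a process $G$ that restarts with each cycle, let $\hat G$ have its time-stationary law:

$$Ef(\hat G)=\frac1\tau E\int_0^{T_1}f(G(t))\,dt.$$

Several processes are sampled jointly in this way. The *delay* $\omega(i,a)$ of a site is its age when examined. We say that class $i$ has *pointer* $w_i$ if its unexamined sites at every time $t$ are those with $t-w_i(t)<a\le t$.

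**Lemma 3.2.** *Consider a cyclic search policy.*

*(a) Give each site a non-negative cost, determined by its delay and by the history before it is examined. The expected total cost of the customers in a cycle equals the expected $\nu$-integral of the cost over the sites of that cycle.*

*(b) If class $i$ has pointer $w_i$, then $W_i\overset{d}{=}\hat w_i$.*

*Proof.* Inserting a customer at $(i,a)$ changes nothing until that site is examined. So it changes neither the cost of the site nor the event $\{a<T_1\}$. Part (a) is then Mecke's formula [19, Theorem 4.1].

For (b), fix $d\ge0$. Computing the area of $\{(a,t):t<T_1,\ (i,a)\in\mathcal U(t),\ t-a>d\}$ in two ways gives

$$\int_0^{T_1}(\omega(i,a)-d)^+da=\int_0^{T_1}(w_i(t)-d)^+dt.$$

By (a) and the renewal-reward theorem, $E(W_i-d)^+=E(\hat w_i-d)^+$. These finite values determine the law. □

**Lemma 3.3.** *For every nonempty $S$ and $d\ge0$,*

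$$\hat Y^{\lambda_S}\overset{d}{=}\lambda_SZ_S,\qquad \ell(\lambda_S,\lambda_Sd)=\lambda_S\beta_S(d).$$

*In particular, $\hat Y^{\lambda-\delta}\overset{d}{=}Y^*$.*

*Proof.* The policy defining $Z_S$ searches the sites of $S$ first, oldest first. The classes of $S$ then share a pointer $w$, and $\lambda_Sw=Y^{\lambda_S}$. Apply Lemma 3.2(b).

The policy defining $\beta_S(d)$ first searches the sites of $S$ of age at most $d$, oldest first. Their unexamined mass is $Y^{\lambda_S,\lambda_Sd}$. The spill is the mass of the sites of $S$ whose delay exceeds $d$. Apply Lemma 3.2(a). □

## 4 The conservation laws

The two theorems of this section are not restricted to search policies. They cover policies that use queue lengths and the ages of all waiting customers.

**Theorem 4.1 (quantile law).** *Under (A.1), for every policy in $\bar\Pi$, every nonempty $S\subset\mathcal N$ and $0\le u<1$,*

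$$\sum_{i\in S}\lambda_iQ_u(W_i)\ \ge\ \lambda_SQ_u(Z_S). \tag{8}$$

*Equality holds for all $u$ if $S$ has priority and is served FCFS.*

**Theorem 4.2 (percentile law).** *Under (A.1), for every policy in $\Pi$, every nonempty $S\subset\mathcal N$ and all $d_i\ge0$,*

$$\sum_{i\in S}\lambda_i\bar P_i(d_i)\ \ge\ \lambda_S\,\beta_S(\bar d_S)\quad\text{a.s.},\qquad\text{where }\ \bar d_S:=\frac1{\lambda_S}\sum_{i\in S}\lambda_id_i. \tag{9}$$

*Equality is attained when the $d_i$, $i\in S$, are equal.*

We first reduce both statements to search policies. Give a customer or site $(i,a)$ the due date $a+d_i$ if $i\in S$, and $\infty$ otherwise. Call it *timely* if $i\in S$ and its due date has not passed. Consider two rules.

- Rule A serves the customer of $S$ with the earliest due date.
- Rule B serves the timely customer with the earliest due date.

If there is no such customer, each rule serves the oldest one. Applied to sites, both rules are cyclic search policies. The next lemma is a classical interchange argument; compare [23] and [24].

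**Lemma 4.1.** *In each cycle, among all assignments of customers to service starts no earlier than their arrivals, rule A minimizes the total tardiness and rule B minimizes the number of late customers.*

*Proof.* Let $t$ be the first start at which an assignment differs from the rule. The rule serves a customer $j$, while the assignment serves $k$ at $t$ and $j$ at some $t'\ge t$. Exchanging $j$ and $k$ is feasible. It suffices to show that this does not increase the cost, since repeated exchanges lead to the rule. Let $D_j$ and $D_k$ be the due dates.

For rule A, $D_j\le D_k$, and convexity gives

$$(t-D_j)^++(t'-D_k)^+\le(t-D_k)^++(t'-D_j)^+.$$

For rule B, serving $j$ earlier does no harm. Serving $k$ later does harm only if $t\le D_k<t'$. In that case $k$ is timely at $t$, so $t\le D_j\le D_k<t'$. The exchange then makes $k$ late and saves $j$. □

*Proof of Theorem 4.1.* Fix the policy, and choose $d_i$ to attain the minimum in (5) for $W_i$. Under rule A with these $d_i$, each class of $S$ has a pointer. Since $S$ is searched first, $\sum_{i\in S}\lambda_iw_i=Y^{\lambda_S}$. Lemmas 4.1, 3.2(b) and 3.3 give

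$$\sum_{i\in S}\lambda_iE(W_i-d_i)^+\ \ge\ \sum_{i\in S}\lambda_iE(\hat w_i-d_i)^+\ \ge\ E\big(\hat Y^{\lambda_S}-\lambda_S\bar d_S\big)^+=\lambda_SE(Z_S-\bar d_S)^+.$$

Add $(1-u)\lambda_S\bar d_S$ to both ends. The left end becomes the left side of (8). By (5), the right end is at least $\lambda_SQ_u(Z_S)$. Under the policy defining $Z_S$, each class of $S$ has the law of $Z_S$, so equality holds. □

*Proof of Theorem 4.2.* By Lemma 4.1 and the strong law over cycles, it suffices to consider rule B. Set $x=\lambda_S$ and $b=\lambda_S\bar d_S$, and let $y$ be the unexamined timely mass. Always $y\le b$.

Over a period of length $s$ with all servers busy and no completion, $y$ rises to at most $\min\{y+xs,b\}$. At the $k$th completion it becomes $(y-\xi_k)^+$. Hence $y\le Y^{x,b}$, and each completion removes no more from $y$ than from $Y^{x,b}$.

The two processes have the same inflow and are empty at both ends of a cycle. Therefore the mass that leaves $y$ by becoming late is at least the spill of $Y^{x,b}$. By Lemmas 3.2(a) and 3.3, late customers occur at rate at least $\ell(x,b)=\lambda_S\beta_S(\bar d_S)$. □

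By a *risk measure* we mean a functional $\mathcal R$ of non-negative random variables, with values in $[0,\infty]$, that is positively homogeneous, subadditive and monotone for $\le_{icx}$. Conditional values at risk and $L^p$ norms, $p\ge1$, are examples.

**Corollary 4.1.** *Under (A.1), every policy in $\bar\Pi$ satisfies the following.*

*(a) $\sum_{i\in S}\lambda_i\mathcal R(W_i)\ge\lambda_S\mathcal R(Z_S)$ for every risk measure and every nonempty $S$.*

*(b) The variable with quantile function $\sum_ip_iq_{W_i}$ dominates $Z$ in convex order, and (2) holds.*

*(c) For non-decreasing convex costs $f_i$, we have $\sum_ip_iEf_i(W_i)\ge E\bar f(Z)$, where*

$$\bar f(z)=\min\Big\{\sum_ip_if_i(z_i):z_i\ge0,\ \sum_ip_iz_i=z\Big\}.$$

*Proof.* Let $U$ be uniform on $(0,1)$, and set $\bar W_S=\lambda_S^{-1}\sum_{i\in S}\lambda_iq_{W_i}(U)$. Inequality (8) says that $Z_S\le_{icx}\bar W_S$, which gives (a).

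For $S=\mathcal N$ the means agree, because total waiting time does not depend on the policy. The order is then the convex order, and (2) follows from subadditivity of the standard deviation.

For (c), the function $\bar f$ is non-decreasing and convex, and $\sum_ip_if_i(q_{W_i}(U))\ge\bar f(\bar W_{\mathcal N})$. □

Part (c) shows that the one-dimensional cost familiar from heavy traffic [30], evaluated at the true FCFS wait, is a lower bound at every load.

**Remark 4.1.** Some assumption on the arrivals is needed. Let one server give unit service times, and let one customer of each of two classes arrive together every three time units. Under FCFS with random tie-breaking, each class waits 0 or 1 with equal probability. Under a fixed priority both waits are constant, so (2) fails.

## 5 Sufficiency of the quantile law

We now solve Problem (P1) up to an excess delay governed by $Y^*$.

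**Theorem 5.1.** *Assume (A.1), and let $X_1,\dots,X_N$ be non-negative and integrable. Consider the condition*

$$\sum_ip_iQ_u(X_i)\ge Q_u(Z),\qquad0\le u<1. \tag{10}$$

*(a) If some policy in $\bar\Pi$ has $W_i\le_{icx}X_i$ for all $i$, then (10) holds.*

*(b) If (10) holds, there are a cyclic policy and jointly defined variables $X_i',\Delta_i\ge0$ such that*

$$W_i\overset{d}{=}X_i'+\Delta_i,\qquad X_i'\le_{icx}X_i,\qquad i\in\mathcal N, \tag{11}$$

*and $\sum_i\lambda_i\Delta_i\le_{st}Y^*$. In particular, $\sum_ip_iE\Delta_i$ is at most the right side of (6).*

*(c) For some targets satisfying (10), every representation (11), under every policy in $\bar\Pi$, has $\sum_i\lambda_iE\Delta_i\ge EY^*$.*

The proof has two steps. We first divide $Z$ among the classes, and then make the pointers follow that division. A *sharing rule* is a family of continuous non-decreasing functions $h_i:[0,\infty)\to[0,\infty)$ with $\sum_ip_ih_i(z)=z$.

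**Lemma 5.1.** *If (10) holds, some sharing rule has $h_i(Z)\le_{icx}X_i$ for all $i$.*

*Proof.* We use two known results on integrable random variables.

- Strassen's theorem [29]: if $Z\le_{icx}X$, the two can be coupled so that $Z\le E[X\mid Z]$.
- The comonotone improvement theorem [18], [8]: if $Z=\sum_i\eta_i$, there are non-decreasing functions $f_i$ that sum to the identity and satisfy $f_i(Z)\le_{cx}\eta_i$.

Realize the targets as $X_i=q_{X_i}(U)$ and put $X=\sum_ip_iX_i$. Condition (10) says that $Z\le_{icx}X$. In Strassen's coupling set

$$\eta_i=p_i\,E[X_i\mid Z]\,\frac{Z}{E[X\mid Z]},$$

with $0/0=0$. Then $\eta_i\ge0$, $\sum_i\eta_i=Z$ and $\eta_i/p_i\le_{icx}X_i$.

Take $h_i=f_i/p_i$. The $f_i$ are 1-Lipschitz, because they are non-decreasing and sum to the identity. Convex domination by $\eta_i\ge0$ forces $f_i(Z)\ge0$ a.s. Since $P(Z=0)>0$, we get $f_i(0)\ge0$, so $h_i\ge0$ on $[0,\infty)$. □

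Given a sharing rule and pointers $w_i$, define the *level*

$$z=\max\{z'\ge0:h_i(z')\le w_i\text{ for all }i\}.$$

By maximality, $h_k(z)=w_k$ for some $k$. The unexamined sites of each class $i$ that are older than $h_i(z)$ form the *surplus*. Its mass is

$$R=\sum_i\lambda_i(w_i-h_i(z))=\sum_i\lambda_iw_i-\lambda z.$$

A *tracking policy* first searches the surplus, in any order that takes each class oldest first. It then searches so that the pointers pass through $(h_1(z'),\dots,h_N(z'))$ as $z'$ decreases from $z$ to 0.

**Lemma 5.2.** *Under a tracking policy, $\lambda z\le Y^\lambda$ and $R\le Y^{\lambda-\delta}$ at all times.*

*Proof.* The first inequality holds because $\sum_i\lambda_iw_i=Y^\lambda$.

At the $k$th completion, $R$ becomes $(R-\xi_k)^+$. Indeed, the level does not move while the surplus is searched, and after that the surplus stays empty.

Now consider a period of length $s$ with all servers busy and no completion. Every pointer grows by $s$, and the level moves from $z$ to some $z'\ge z$. Some class $k$ has $h_k(z')=w_k+s\ge h_k(z)+s$. Therefore

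$$\lambda(z'-z)=\sum_i\lambda_i\big(h_i(z')-h_i(z)\big)\ge\delta s.$$

So $R$ grows by at most $(\lambda-\delta)s$, and the second inequality follows by induction. □

*Proof of Theorem 5.1.* Part (a) follows from Theorem 4.1.

For (b), use a cyclic tracking policy for the rule of Lemma 5.1. Put $X_i'=h_i(\hat z)$ and $\Delta_i=\hat w_i-X_i'$. By Lemma 3.2(b), $W_i\overset{d}{=}X_i'+\Delta_i$. By Lemmas 5.2 and 3.3, $\hat z\le_{st}Z$ and $\sum_i\lambda_i\Delta_i=\hat R\le_{st}Y^*$. Finally, $X_i'\le_{st}h_i(Z)\le_{icx}X_i$.

For (c), take $X_i=0$ for $i\in S^*$, and give the remaining class the target $\lambda Z/\delta$. Then (10) holds with equality, and (11) forces $E\Delta_i=EW_i$ for $i\in S^*$. Apply (8) with $S=S^*$ and $u=0$. □

For objectives $g_i>0$, the authors of [4] discuss Kleinrock's time-dependent priorities [15] with rates $1/g_i$. This rule serves the customer with the largest ratio of age to $g_i$. They note that its means become optimal only in heavy traffic. The next result bounds its error at every load, for all risk measures at once.

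**Corollary 5.1.** *Assume (A.1). Let $\mathcal R$ be a risk measure and let $\bar g=\sum_ip_ig_i$. Every policy in $\bar\Pi$ has $\max_i\mathcal R(W_i)/g_i\ge\mathcal R(Z)/\bar g$. Time-dependent priorities with rates $1/g_i$ give*

$$\mathcal R(W_i)\ \le\ g_i\,\frac{\mathcal R(Z)}{\bar g}+\frac{\mathcal R(Y^*)}{\lambda_i},\qquad i\in\mathcal N.$$

*Proof.* The lower bound follows from Corollary 4.1(a). The priority rule is a tracking policy for $h_i(z)=g_iz/\bar g$. Hence $W_i\overset{d}{=}g_i\hat z/\bar g+\Delta_i$, with $\hat z\le_{st}Z$ and $\lambda_i\Delta_i\le_{st}Y^*$. □

## 6 An adaptive policy for percentile objectives

We turn to Problem (P2). Set

$$\bar d=\sum_ip_id_i,\qquad\bar\epsilon=\sum_ip_i\epsilon_i,\qquad\theta^*=\beta(\bar d)/\bar\epsilon.$$

Our policy $\pi$ keeps numbers $w_1,\dots,w_N$ and a designated class $j$. A waiting customer of class $i$ is *regular* if its age is at most $w_i$, and *deferred* otherwise. There are three rules.

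1. All $w_i$ are zero while a server is idle. While all servers are busy they grow at unit rate, with one exception: whenever $w_i\ge d_i$ for every $i$, the number $w_j$ is set to $d_j$ and held there.
2. A freed server takes the regular customer with the largest ratio $v$ of age to deadline, and each $w_i$ becomes $\min\{w_i,vd_i\}$. If no customer is regular, all $w_i$ become zero and the server takes the oldest deferred customer, if any.
3. Let $L_{ni}$ count the customers of class $i$ deferred by time $T_n$. Let $A_{ni}$ be one plus the number of its arrivals by then. At $T_n$, designate a class with the smallest index
$$\theta_{ni}=\frac{L_{ni}}{\epsilon_iA_{ni}}.$$

The policy uses no arrival rate and no property of the service distribution. Deferred customers may wait a long time, which a percentile objective does not penalize.

**Theorem 6.1.** *Assume (A.1).*

*(a) Under every policy in $\Pi$, the sorted vector of ratios $\bar P_i(d_i)/\epsilon_i$ is a.s. lexicographically at least $(\theta^*,\dots,\theta^*)$.*

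*(b) Under $\pi$, for every $i$ and every $t>0$,*

$$\bar P_i(d_i+t)\ \le\ \theta^*\epsilon_i+P(Y^*\ge\lambda_it)\quad\text{a.s.} \tag{12}$$

In particular, if any policy meets all the objectives, then $\theta^*\le1$, and $\pi$ meets them up to the excess in (12). We begin with a single cycle.

**Lemma 6.1.** *Whichever class is designated, the following hold in a cycle.*

*(a) The expected number of deferred customers is at most $\tau\lambda\beta(\bar d)$.*

*(b) The expected number of class $i$ customers who are never deferred and wait more than $d_i+t$ is at most $\tau\lambda_iP(Y^*\ge\lambda_it)$.*

*Proof.* For fixed $j$ the rules define a cyclic search policy. It searches regular sites by decreasing ratio of age to deadline, and then deferred sites, oldest first. The regular mass is $y=\sum_i\lambda_iw_i$. Put $b=\lambda\bar d$.

(a) At the $k$th completion $y$ becomes $(y-\xi_k)^+$. Consider a period of length $s$ with all servers busy and no completion. Either nothing is deferred, or the period ends with all $w_i\ge d_i$. In both cases the final value of $y$ is at least $\min\{y+\lambda s,b\}$. Hence $y\ge Y^{\lambda,b}$.

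Each completion therefore removes at least as much from $y$ as from $Y^{\lambda,b}$. The two have the same inflow and end the cycle empty, so the deferred mass is at most the spill. Apply Lemmas 3.2(a) and 3.3.

(b) Let $m=\min_iw_i/d_i$, which is at most 1, and let $R=y-mb=\sum_i\lambda_i(w_i-md_i)$. Regular sites with ratio above $m$ are searched first. So $R$ becomes $(R-\xi_k)^+$ at the $k$th completion.

While $m<1$, the argument of Lemma 5.2 with $h_i(z)=d_iz/\bar d$ shows that $R$ grows at rate at most $\lambda-\delta$. Setting $w_j$ to $d_j$ can only lower $R$. While $m=1$, it grows at rate $\lambda-\lambda_j\le\lambda-\delta$. Thus

$$\lambda_i(w_i-d_i)^+\le R\le Y^{\lambda-\delta}.$$

If the site $(i,a)$ is still regular and unexamined at time $s=a+d_i+t$, then $Y^{\lambda-\delta}(s)\ge\lambda_it$. The mass of such sites in a cycle is at most $\lambda_i\int_0^{T_1}1\{Y^{\lambda-\delta}(s)\ge\lambda_it\}\,ds$. Apply Lemmas 3.2(a) and 3.3 again. □

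*Proof of Theorem 6.1.* By Theorem 4.2, the average of the ratios with weights $p_i\epsilon_i/\bar\epsilon$ is at least $\theta^*$. So either the largest ratio exceeds $\theta^*$ or all ratios equal it. This proves (a).

For (b), note that the designated class is chosen before the cycle begins. The cycles in which a given class is designated therefore form an initial segment of an i.i.d. sequence. By the strong law, the bounds of Lemma 6.1 hold a.s. for the upper limits of the corresponding averages over cycles. Since $A_{ni}/n\to\lambda_i\tau$,

$$\limsup_n\min_i\theta_{ni}\ \le\ \limsup_n\frac{\sum_iL_{ni}}{\sum_i\epsilon_iA_{ni}}\ \le\ \theta^*. \tag{13}$$

Only the designated class has customers deferred. If class $i$ is designated finitely often, then $\theta_{ni}\to0$. Otherwise, let $k\le n$ be the last cycle in which it was designated. Then

$$\theta_{ni}\ \le\ \theta_{ki}\ \le\ \min_l\theta_{k-1,l}+\frac{A_{ki}-A_{k-1,i}}{\epsilon_iA_{ki}}.$$

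The last term tends to zero, so (13) gives $\limsup_n\theta_{ni}\le\theta^*$.

A customer who waits more than $d_i+t$ is either deferred or counted in Lemma 6.1(b). This proves (12) along the ends of cycles, which suffices because $A_{n+1,i}/A_{ni}\to1$. □

For exponential service times, the excess can be absorbed by slightly tightening the deadlines. This requires knowledge of $\lambda$.

**Corollary 6.1.** *Let service times be exponential of rate $\mu$, with $\lambda<c\mu$. Fix $K\ge1$ and suppose that for all $i$,*

$$p_i\ge1/K,\qquad d_i\ge\bar d/K,\qquad\epsilon_i\ge\bar\epsilon/K,\qquad(c\mu-\lambda)\bar d\le K.$$

*Put $r=\lambda\bar d$ and $t=2K^2(\log r)/\lambda$. There are constants $r_0$ and $K'$, depending only on $K$, such that for $r\ge r_0$ the policy $\pi$ run with deadlines $d_i-t$ satisfies*

$$\max_i\frac{\bar P_i(d_i)}{\epsilon_i}\ \le\ \Big(1+K'\,\frac{\log r}{r}\Big)\theta^*\quad\text{a.s.}$$

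*Proof.* We have $t/\bar d=2K^2(\log r)/r$, so the tightened deadlines are positive for large $r$. By (7),

$$\frac{\beta(\bar d)}{\beta(\bar d-t)}\ge1-\frac{e^Kt}{\bar d},\qquad P(Y^*\ge\lambda_it)\le Ce^{-\delta^2t/\lambda}\le\frac{C}{r^2},\qquad C\le\big(1+(r+K)e^K\big)\beta(\bar d).$$

Substitute these into (12), written for the tightened deadlines. □

The constants do not depend on the number of servers. By Theorem 6.1(a), no policy in $\Pi$ achieves less than $\theta^*$.

## 7 Class-dependent service times

Now let $c=1$, and let class $i$ have its own service time $\sigma_i>0$. Service times are independent of each other and of the arrivals. Put $\rho_i=\lambda_iE\sigma_i$, and assume $\rho=\sum_i\rho_i<1$. The sets $\Pi$ and $\bar\Pi$ are defined as before, with service times now attached to customers. Set $\Lambda_i(\gamma)=\lambda_i(Ee^{\gamma\sigma_i}-1)$ and $\Lambda=\sum_i\Lambda_i$.

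**Theorem 7.1 (transform law).** *Let $\gamma>0$ satisfy $\Lambda(\gamma)<\gamma$. Then (4) holds for every policy in $\bar\Pi$, with equality under FCFS.*

The equality is the Pollaczek–Khinchine formula. For the inequality we may assume that every $Ee^{\gamma W_i}$ is finite. Define $d_i\ge0$ by $e^{\gamma d_i}=Ee^{\gamma W_i}$.

Consider an auxiliary queue that has run since time $-\infty$, and in which arrivals of class $i$ stop at time $-d_i$. Let $V(t)$ be its workload and let $I(t)=P(V(t)=0)$. This workload is dominated by that of the stationary queue with all arrivals. Hence $I(t)\ge1-\rho$, and $\varphi(t):=Ee^{\gamma V(t)}$ is bounded. As in the method of Beneš [3], we express the quantities of interest through $I$.

**Lemma 7.1.** $\displaystyle\ \frac{\Lambda}{\gamma}\ \ge\ \gamma\int_{-\infty}^{\infty}e^{\gamma t}\big(1-I(t)\big)\,dt.$

*Proof.* Fix a real $x$. In the original queue, give a class $i$ customer arriving at $a$ the due date $a+d_i$. Let $G(s)$ be the amount of work with due date at most $s$ that is performed after time $s+x$.

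Work with due date $D$ performed at time $t$ contributes to $G$ on an interval of length $(t-x-D)^+$. The long-run average of $G$ is therefore

$$\sum_i\lambda_i\,E\int_0^{\sigma_i}(W_i+v-d_i-x)^+dv, \tag{14}$$

with $\sigma_i$ independent of $W_i$. To justify this, note that a service time is independent of the history at its start. By the strong law for bounded martingale differences, the joint empirical law of wait and service time converges to the product law. Moreover, a busy period of length $B$ contributes at most $B(B+|x|)$. This bound is integrable and independent of the policy, so the averages converge and end effects vanish.

On the other hand, $G(s)$ is at least the work done after $s+x$ by a non-idling server that receives only the customers due by $s$. By the ergodic theorem, the long-run average of that work is the expected busy time of the auxiliary queue after time $x$. Thus (14) is at least $\int_x^\infty(1-I(t))\,dt$.

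Multiply this inequality by $\gamma^2e^{\gamma x}$ and integrate over $x$. Since $\int\gamma^2e^{\gamma x}(y-x)^+dx=e^{\gamma y}$, the left side becomes

$$\sum_i\frac{\Lambda_i}{\gamma}\,e^{-\gamma d_i}Ee^{\gamma W_i}=\frac{\Lambda}{\gamma}.$$

The right side becomes the stated integral. □

**Lemma 7.2.** *With $H(t)=\sum_i\Lambda_i(-d_i-t)^+$,*

$$\int_{-\infty}^\infty e^{\gamma t}\big(1-I(t)\big)\,dt=\int_{-\infty}^\infty e^{\gamma t}I(t)\big(e^{H(t)}-1\big)\,dt.$$

*Proof.* The workload decreases at unit rate when positive and jumps at arrivals. So $\varphi$ is locally absolutely continuous, with

$$\varphi'(t)=\Big(\sum_i\Lambda_i1\{t<-d_i\}-\gamma\Big)\varphi(t)+\gamma I(t)\quad\text{a.e.}$$

It follows that

$$\frac{d}{dt}\Big[e^{\gamma t}\big(e^{H}\varphi-1\big)\Big]=\gamma e^{\gamma t}\Big[I\big(e^{H}-1\big)-(1-I)\Big].$$

The bracket on the left tends to zero as $t\to-\infty$, because $H(t)\le\Lambda|t|$ and $\Lambda<\gamma$. For $t\ge0$ it equals $E(e^{\gamma V(0)}-e^{\gamma t})^+$, which also tends to zero as $t\to\infty$. The function $e^{\gamma t}(e^H-1)$ is integrable, so integration over the line gives the result. □

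*Proof of Theorem 7.1.* Let $\tilde d=\sum_i\Lambda_id_i/\Lambda$. By convexity, $H(t)\ge\Lambda(-\tilde d-t)^+$. The two lemmas and the bound $I\ge1-\rho$ give

$$\frac{\Lambda}{\gamma}\ \ge\ \gamma(1-\rho)\int_{-\infty}^{-\tilde d}e^{\gamma t}\big(e^{\Lambda(-\tilde d-t)}-1\big)\,dt=(1-\rho)\,e^{-\gamma\tilde d}\,\frac{\Lambda}{\gamma-\Lambda}.$$

Since $e^{\gamma\tilde d}$ is the left side of (4), the theorem follows. □

**Corollary 7.1.** *Suppose that every $\sigma_i$ has a finite exponential moment.*

*(a) FCFS minimizes $\sum_i\big(\rho_i\operatorname{Var}W_i+\lambda_iE\sigma_i^2\,EW_i\big)$ over $\bar\Pi$.*

*(b) Suppose that $\Lambda(\gamma^*)=\gamma^*>0$ and that $\Lambda$ is finite near $\gamma^*$. If a policy in $\bar\Pi$ has finite constants $C_i=\limsup_{t\to\infty}e^{\gamma^*t}P(W_i>t)$, then*

$$\prod_iC_i^{\Lambda_i(\gamma^*)/\gamma^*}\ \ge\ \frac{1-\rho}{\Lambda'(\gamma^*)-1}.$$

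*Proof.* A wait is at most the length of its busy period, so $Ee^{\gamma W_i}$ is finite for small $\gamma$. With $Z$ the FCFS wait, (4) reads

$$\sum_i\Lambda_i(\gamma)\big(\log Ee^{\gamma W_i}-\log Ee^{\gamma Z}\big)\ge0.$$

Expand at $\gamma=0$. The coefficient of $\gamma^2$ is $\sum_i\rho_i(EW_i-EZ)$, which vanishes by Kleinrock's law [16], [9]. So the coefficient of $\gamma^3$ is non-negative, and this is (a).

For (b), multiply (4) by $\gamma^*-\gamma$, let $\gamma\uparrow\gamma^*$, and use $\limsup(\gamma^*-\gamma)Ee^{\gamma W_i}\le\gamma^*C_i$. □

## 8 Appendix

*Proof of (6).* Let $S$ have priority and be served FCFS. While a customer of $S$ waits, all $c$ servers work either on services in progress at its arrival or on customers of $S$ that it found waiting. Poisson arrivals see time averages, so Little's law gives

$$c\,EZ_S\ \le\ \tfrac12\lambda E\sigma^2+\lambda_S\,EZ_S\,E\sigma.$$

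Take $S=S^*$. Since $EZ_{S^*}<\infty$ and $c-\lambda_{S^*}E\sigma>\delta E\sigma$, inequality (6) follows. □

*Proof of (7).* Put $x=\lambda_S$, and use a clock that runs only while all servers are busy. It runs for a fraction $C$ of the time, and in it completions form a Poisson process of rate $c\mu$.

The process $Y^{x,xd}/x$ rises at unit rate and is capped at $d$. At each completion it falls by an exponential amount of rate $x$, stopping at zero. Its stationary law $F$ has a density $f$ on $(0,d)$ and an atom $\alpha$ at $d$. Equating the rates of upcrossings and downcrossings of a level $v$ gives

$$f(v)=c\mu\int_{(v,d]}e^{-x(s-v)}F(ds).$$

Hence $f'=-(c\mu-x)f$ and $f(d-)=c\mu\alpha$. Normalization gives $1/\alpha=1+c\mu\int_0^de^{(c\mu-x)s}ds$, and the spill rate is $\ell(x,xd)=xC\alpha$. Without the cap, the same equation gives an exponential density of rate $c\mu-x$. Lemma 3.3 now yields (7). □
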